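# Scaling laws for quadratic neural networks: a short proof without Riccati comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Arous, Erdogdu, Vural and Wu determined when gradient flow and online SGD recover each direction of a wide quadratic teacher network with power-law coefficients, and deduced the limiting risk curve. We give a short proof of both theorems. We follow a suitably normalized subspace of the student's span. In these coordinates gradient flow is linear and each SGD step is an exact rank-one update, so the discretization error is a linear sum of martingale increments and small biases. The proof also allows a larger step size, which lowers the heavy-tailed sample complexity from $dr^{1+\alpha}$ to the conjectured $dr$, up to logarithms.

## 1 Introduction

Consider labels produced by a two-layer quadratic network,
$$y=\frac1F\sum_{j=1}^r\lambda_j\big(\langle\theta_j,x\rangle^2-1\big)+\epsilon,\qquad x\sim\mathcal N(0,I_d),\tag{1.1}$$
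with orthonormal $\theta_j$, coefficients $\lambda_j=j^{-\alpha}$, normalization $F^2=\sum_j\lambda_j^2$, and width $r\asymp d^\beta$, $0<\beta<1$. The main theorems of [BEVW25] show that a quadratic student learns $\theta_j$ abruptly, at a time proportional to $1/\lambda_j$. Adding up these transitions gives a power law for the risk.

**The existing proof.** The argument of [BEVW25] follows a Gram matrix that solves a Riccati equation, and traps it between comparison solutions in the Loewner order. SGD does not preserve this order. Most of the work therefore goes into building monotone discrete systems, carrying the noise through them, and analyzing their solutions. This raises a question.

> ***Q:** Are there coordinates in which no comparison system is needed?*

### 1.1 Our Contributions

1. We reprove Theorems 1 and 2 of [BEVW25], treating heavy and light tails together. Beyond standard Gaussian estimates, the only outside tool is the matrix Freedman inequality.
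2. The same proof shows that $dr\,\mathrm{polylog}(d)$ samples suffice for every $\alpha<1/2$. This is the rate conjectured in [BEVW25, Section 4].

### 1.2 Additional Related Works

**Quadratic networks.** We know of no proof of these theorems other than [BEVW25]. From it we keep the risk decomposition for fine-tuning, the cutoff at polylogarithmically many directions for light tails, and the use of stopped matrix martingales. Like that paper, we use the explicit solution of the flow [MBB24]. Activations with higher information exponent are treated in [RNWL25].

**Streaming PCA.** Writing a subspace as a graph over the leading coordinates is standard for Oja's algorithm [AL17, HNW21, Lia21]. The closest precedents are the rank-one formula of [Lia21] and the combination of such a formula with Freedman's inequality in [XL26]. Those two papers write the entire iterate as a graph. That spare columns improve the conditioning of a random start is familiar from subspace iteration [HMT11, HP14, Gu15]. Our additions are to transport a smaller graph inside the SGD iterate and to measure it in a time-dependent norm. Determinant potentials like that of Appendix E appear in [DOR15, ZB16].

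## 2 Background and Problem Setting

### 2.1 Student-teacher Setting

The noise $\epsilon$ is centered, independent of $x$, and has bounded sub-Gaussian norm. By rotation invariance take $\theta_j=e_j$. Put $\lambda_j=0$ for $j>r$ and $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$.

The student has weights $W\in\mathbb R^{d\times k}$ and output $\hat y=k^{-1/2}\langle WW^\top,xx^\top-I\rangle$. Its width $k$ is called $r_s$ in [BEVW25]. There are two regimes.

- *Heavy tails:* $0\le\alpha<1/2$, $k/r\to\varphi\in(0,\infty)$, and $r_{\rm eff}=\lfloor k(1-\log^{-1/8}d)\wedge r\rfloor$.
- *Light tails:* $\alpha>1/2$, $k\asymp1$, and $r_{\rm eff}=k$.

Throughout,
$$L=\log(d/k),\qquad \mathsf T_{\rm eff}=\sqrt k\,FL,\qquad \delta=L^{-1/4}.$$
Constants may depend on the fixed parameters, and $d$ is large.

A quantity is *negligible* if it is $O(d^{-p})$ for every $p$. *With high probability* (w.h.p.) means that the failure probability is negligible for heavy tails and $o(1)$ for light tails. Both are within the allowance $o(d^{-2})+O(k^{-2})$ of [BEVW25].

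### 2.2 Training Objective

The loss is $\frac1{16}(y-\hat y)^2$. Its mean is $\mathcal R(W)/8$ plus a constant, where
$$\mathcal R(W)=\big\|WW^\top/\sqrt k-A/F\big\|_F^2\ \ge\ \mathcal R_{\rm opt}:=F^{-2}\sum_{j>k}\lambda_j^2 .$$

**Alignment.** Let $V$ be the column space of $W$ and $P$ the orthogonal projection onto $V$. The alignment with $\theta_j$ is $a_j=P_{jj}$. For $\alpha=0$ we follow [BEVW25] and let $a_j$ be the $j$th largest eigenvalue of the leading $r\times r$ block of $P$.

The limiting risk and the mass of the directions in transition are
$$\mathcal R_\infty(t)=1-\frac1{F^2}\sum_{j\le r_{\rm eff}}\lambda_j^2\,\mathbf 1\{t\lambda_j\ge1\},\qquad 
\mathcal E(t)=\frac1{F^2}\sum_{j\le r_{\rm eff}}\lambda_j^2\,\mathbf 1\{|t\lambda_j-1|<\delta\}.$$

## 3 Continuous Dynamics: Population Gradient Flow

The flow starts from $W_0$ with i.i.d. $\mathcal N(0,1/d)$ entries and solves
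$$\dot W=\frac1{2\sqrt kF}\Big(A-\frac F{\sqrt k}WW^\top\Big)W.$$

**Theorem 1.** *Fix $t_0>0$. W.h.p., uniformly over $t\ge t_0k^\alpha$, the following hold at time $t\,\mathsf T_{\rm eff}$.*

1. ***Alignment:*** *$a_j=\mathbf 1\{t\lambda_j\ge1\}+o(1)$ for all $j\le r_{\rm eff}$ with $|t\lambda_j-1|\ge\delta$.*
2. ***Risk curve:*** *$|\mathcal R(W)-\mathcal R_\infty(t)|\le\mathcal E(t)+o(1)$.*

**Remark 1.** The range in [BEVW25] is $t\asymp k^\alpha$. If $0<\alpha<1/2$, only $o(k)$ directions are in transition at once, so $\mathcal E(t)=o(1)$ for all $t$. For the other $\alpha$, $\mathcal E(t)=0$ unless $t$ approaches a transition time.

The proofs in [BEVW25] also exclude the transition times, and this is necessary. For $k=t=1$, the alignment $a_1$ converges in law to $g^2/(1+g^2)$ with $g\sim\mathcal N(0,1)$.

## 4 Discrete Dynamics: Online Stochastic Gradient Descent

Now $W_0$ is uniform on the Stiefel manifold. The Stiefel gradient of the loss is $I-P$ times its Euclidean gradient. So, with a fresh sample $(x,y)=(x_n,y_n)$, the algorithm of [BEVW25] reads
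$$\widetilde W=W_n+c\,(I-P_n)xx^\top W_n,\qquad W_{n+1}=\widetilde W(\widetilde W^\top\widetilde W)^{-1/2},\tag{4.1}$$
where
$$c=\rho\,(y-\hat y),\qquad \rho=\frac{\eta}{4\sqrt k}.$$
The output after $n$ steps is $W_n^{\rm final}=W_n\Omega$. Here $\Omega\in\mathbb R^{k\times k}$ minimizes the empirical loss of $W_n\Omega$ on $N_{\rm Ft}\asymp k^2\log^5d$ fresh samples.

**Theorem 2.** *Suppose $d^{-C}\le\eta\le C/(dL^{20})$ for a constant $C$.*

1. ***Runtime and sample complexity:*** *For every $T\ge2r_{\rm eff}^\alpha\mathsf T_{\rm eff}/\eta\asymp kL/\eta$, w.h.p. $\mathcal R(W_T^{\rm final})=\mathcal R_{\rm opt}+o(1)$.*
2. ***Alignment and risk curve:*** *W.h.p., uniformly over all $n$ with $t:=\eta n/\mathsf T_{\rm eff}\le k^\alpha L^7$, the conclusions of Theorem 1 hold for the alignments of $W_n$ and for $\mathcal R(W_n^{\rm final})$.*

**Remark 2.** The step sizes in [BEVW25] are $\eta\asymp1/(dr^\alpha L^{C_\alpha})$ for heavy tails and $\eta\asymp1/(dL^{C_\alpha})$ for light tails. Theorem 2 covers every $C_\alpha\ge20$, including the values used there. It returns their sample sizes, of order $dr^{1+\alpha}L^{C_\alpha+1}$ and $dL^{C_\alpha+1}$. Taking $\eta=1/(dL^{20})$ improves the first to $drL^{21}$.

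## 5 Overview of Proof Techniques

Both proofs use the clock $s=tL$. For SGD this is $s_n=2\gamma n$, where $\gamma=2\rho/F$.

Fix $m\le k$, and let $E=(e_1,\dots,e_m)$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. Call $Y\in\mathbb R^{d\times m}$ a **frame** of $V$ if its columns lie in $V$ and $E^\top Y=I_m$. If $Ye_j$ is close to $e_j$, then direction $j$ has been learned.

**Gradient flow.** The span evolves as $V_s=e^{sA/2}V_0$. A frame $Y_0$ of $V_0$ therefore gives the frame
$$\bar Y_s=\mathcal S_s(Y_0),\qquad \mathcal S_s(X):=e^{sA/2}Xe^{-s\Lambda/2}.$$
This multiplies entry $(i,j)$ by $e^{(\lambda_i-\lambda_j)s/2}$, which is at most $1$ below row $m$.

**Online SGD.** Write $\mathbb E_n$ for expectation given the past before step $n$.

**Proposition 1.** *Let $Y$ be a frame of $V_n$ determined by the past, and let $q=x^\top(YE^\top-P_n)x$. If $1+cq\ne0$, then*
$$Y+\frac{c}{1+cq}\,(I-YE^\top)xx^\top Y$$
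*is a frame of $V_{n+1}$. Moreover, $\mathbb E_n[c\,(I-YE^\top)xx^\top Y]=\gamma(AY-Y\Lambda)$.*

The leading drift is linear and is the same as for the flow, so the error can simply be summed. The one subtlety is scale. The leading rows of $Y$ have polylogarithmic norm, while the other rows start at about $\sqrt{d/k}$ and then decay. A scalar weight on the latter puts both on the same footing.

## 6 Conclusion

Learning times in this model can be read off from a linear recursion for a subspace of the student's span. The argument relies on the rank-one form of (4.1), and it does not address Euclidean SGD.

## Appendix A. Preliminaries for Proofs

In both regimes $F\asymp k^{1/2-\alpha}$, and
$$b_i\in[0,1],\quad\sum_ib_i=o(k)\quad\Longrightarrow\quad\sum_i\lambda_i^2b_i=o(F^2).\tag{A.1}$$
When $\alpha=0$ and we compute the risk at a given time, we rotate the first $r$ coordinates so that $a_j=P_{jj}$. This leaves $A$ unchanged.

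**Probabilistic tools.** We write *w.o.p.* when the failure probability is negligible, uniformly in any conditioning. Such events survive polynomial union bounds. We use three standard facts.

- For a fixed matrix $B$, the variables $|Bx|^2/\|B\|_F^2$ and $(x^\top Bx-\operatorname{tr}B)/\|B\|_F$ have bounded sub-exponential norm. So does $y-\hat y$ when $W$ is orthonormal. Such variables have bounded moments of each order and are at most $L^{5/4}$ in size w.o.p.
- The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+z$ of $\sqrt b$ with probability at least $1-2e^{-z^2/2}$ [Ver12, Corollary 5.35].
- Let $\xi_l$ be $d_1\times d_2$ martingale differences with $\|\xi_l\|\le R$ and $\|\mathbb E_l\xi_l\xi_l^\top\|,\|\mathbb E_l\xi_l^\top\xi_l\|\le\mathsf v$. Then [Tro11, Corollary 1.3]
$$\mathbb P\Big(\Big\|\sum_{l<n}\xi_l\Big\|\ge z\Big)\le(d_1+d_2)\exp\Big(-\frac{z^2/2}{n\mathsf v+Rz/3}\Big).$$

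Suppose adapted matrices $X_l$ satisfy these two second-moment bounds, that $\|X_l\|\le R$ w.o.p., and that $n,d_1,d_2\le d^{O(1)}$. Truncating at $R$ changes each conditional mean by a negligible multiple of $\sqrt{\mathsf v}$, by Cauchy–Schwarz. Hence
$$\Big\|\sum_{l<n}(X_l-\mathbb E_lX_l)\Big\|\lesssim L\sqrt{n\mathsf v}+L^2R\qquad\text{w.o.p.}\tag{A.2}$$

**Choice of frame.** Let $\bar r=r$ for heavy tails and $\bar r=\lceil L\rceil$ for light tails. Let $\Pi$ project onto the first $\bar r$ coordinates. Then $\bar r\lesssim kL$ and $\sum_{i>\bar r}\lambda_i^2=o(F^2)$.

To study a direction $j\le r_{\rm eff}$, set
$$m=\lfloor(1+L^{-1/2})j\rfloor\wedge r,\qquad \mu=(1+L^{-1/2})^{-\alpha}\lambda_j,\qquad \nu=\mu-\lambda_{\bar r+1}.$$
For heavy tails $m\le k(1-\frac12\log^{-1/8}d)$, and for light tails $m=j\le k$. In both cases
$$j\le m\le\bar r,\qquad\lambda_m\ge\mu\ge\lambda_{m+1},\qquad \nu=\lambda_j\big(1-O(L^{-1/2})\big).\tag{A.3}$$

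**Lemma 1 (initialization).** *W.h.p., $W_0^\top W_0\succeq I/2$, $\|\Pi P_0\Pi\|\lesssim Lk/d$, and for every $m$ as above $V_0$ has a frame with*
$$\|Y_0\|^2\le Ld/k,\qquad\|\Pi Y_0\|\lesssim L.$$

*Proof.* For both dynamics, $V_0$ is the span of a $d\times k$ standard Gaussian matrix $Z$. W.h.p., $\frac d2I\preceq Z^\top Z\preceq2dI$ and $\|\Pi Z\|^2\lesssim kL$. This gives the first two claims.

W.h.p. we also have $E^\top ZZ^\top E\succeq(2k/L)I$ for the largest $m$, and hence for all $m$. For heavy tails this follows from $\sqrt k-\sqrt m\gtrsim\sqrt kL^{-1/8}$. For light tails it holds because a square Gaussian matrix of bounded size is almost surely invertible and $k/L\to0$.

Take $Y_0=P_0E(E^\top P_0E)^{-1}$. Then $\|Y_0\|^2=\|(E^\top P_0E)^{-1}\|\le Ld/k$, and $\|\Pi Y_0\|\le\|\Pi P_0\|\|Y_0\|\lesssim L$. ∎

We condition on such a $W_0$ from now on.

**Lemma 2 (from frames to alignment).** *Let $j\le r_{\rm eff}$ and $t\lambda_j\ge1+\delta$. Then $\nu s\ge L$. Moreover, for a constant $c_0>0$, any subspace with a frame $Y$ satisfies*
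$$\sqrt{1-a_j}\le\|Y-\bar Y_s\|+O\big(Le^{-c_0\lambda_js/\sqrt L}\big).$$

*Proof.* Since $L\le\lambda_js/(1+\delta)$, (A.3) gives $\nu s-L\ge\lambda_js/\sqrt L$. Thus
$$\|(I-\Pi)\bar Y_s\|^2\le e^{-\nu s}\|Y_0\|^2\le Le^{-\lambda_js/\sqrt L}.$$

If $\alpha>0$, use $\sqrt{1-a_j}\le|Ye_j-e_j|$. The remaining part $\Pi\bar Y_se_j-e_j$ is supported on the rows $m<i\le\bar r$. Its norm is therefore at most $e^{-(\lambda_j-\mu)s/2}\|\Pi Y_0\|$, and $\lambda_j-\mu\gtrsim\lambda_j/\sqrt L$.

If $\alpha=0$, note that $|Y\psi|\ge|\psi|$ for all $\psi$. So every unit vector $w$ in the $m$-dimensional range of $Y$ has $|(I-\Pi)w|\le\|(I-\Pi)Y\|$. By Courant–Fischer, $1-a_j\le1-a_m\le\|(I-\Pi)Y\|^2$. ∎

For each dynamics we will prove, uniformly in $j$ and $t$, that
$$a_j=o(1)\quad\text{if }j\le\bar r\text{ and }t\lambda_j\le1-\delta,\tag{U}$$
$$a_j=1-o(1)\quad\text{if }j\le r_{\rm eff}\text{ and }t\lambda_j\ge1+\delta.\tag{L}$$
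These contain the alignment claims. Let $\Sigma$ be the sum of $\lambda_j^2/F^2$ over the indices in (L). Note that $1-\mathcal R_\infty(t)\in[\Sigma,\Sigma+\mathcal E(t)]$.

**Lemma 3 (from alignment to risk).** *If (U) and (L) hold, then*
$$\Sigma-o(1)\le\|PAP\|_F^2/F^2\le\Sigma+\mathcal E(t)+o(1).$$

*Proof.* We have
$$\sum_i\lambda_i^2P_{ii}^2\le\sum_{i,l}\lambda_i\lambda_lP_{il}^2=\|PAP\|_F^2\le\|AP\|_F^2=\sum_i\lambda_i^2P_{ii}.\tag{A.4}$$
The lower bound follows from (L). If $t\lambda_{r_{\rm eff}}\le1-\delta$, the upper bound follows from (U) and $\sum_{i>\bar r}\lambda_i^2=o(F^2)$.

Otherwise $\Sigma+\mathcal E(t)=F^{-2}\sum_{j\le r_{\rm eff}}\lambda_j^2$. The right side of (A.4) is at most $\sum_{i\le k\wedge r}\lambda_i^2$ because $\operatorname{tr}P=k$. Now apply (A.1), using $(k\wedge r)-r_{\rm eff}=o(k)$. ∎

## Appendix B. Proof of Theorem 1

Let $b=\sqrt k/F\asymp k^\alpha$, so that $b/s=O(1/L)$. Put $M=WW^\top/b$. Then $\mathcal R(W)=\|M-A\|_F^2/F^2$ and $\partial_sM=\frac12(AM+MA)-M^2$. The solution is
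$$M=XK^{-1}X^\top,\qquad X=e^{sA/2}W_0,\qquad K=bI+X^\top QX,\qquad Q=\int_0^se^{-uA}du,$$
as one checks using $\partial_sK=X^\top X$. In particular $V_s=e^{sA/2}V_0$.

**Alignment.** Since $X^\top X\succeq W_0^\top W_0$, we have $P\preceq e^{sA/2}P_0e^{sA/2}$. Lemma 1 gives $a_j\lesssim Le^{\lambda_js-L}$ for $j\le\bar r$, which proves (U).

For the indices in (L) we have $\lambda_js\ge L$. Lemma 2 with $Y=\bar Y_s$ then proves (L) in the stronger form
$$\lambda_js\,(1-a_j)=o(1).\tag{B.1}$$

**Lower bound on the risk.** Since $M=PMP$, we have $\|M-A\|_F^2\ge F^2-\|PAP\|_F^2$. By Lemma 3, $\mathcal R\ge1-\Sigma-\mathcal E(t)-o(1)$.

**Upper bound on the risk.** From $K\succeq X^\top QX$ we get $M\preceq Q^{-1}\preceq A+I/s$. Therefore
$$\|M\|_F^2\le\operatorname{tr}(AM)+\operatorname{tr}M/s,\qquad \operatorname{tr}M/s\le\sqrt k\,\|M\|_F/s\lesssim F\|M\|_F/L.$$
It follows that $\|M\|_F\le2F$, and then that $\mathcal R\le1-\operatorname{tr}(AM)/F^2+o(1)$. To obtain $\mathcal R\le1-\Sigma+o(1)$, it suffices to show $M_{jj}\ge(1-o(1))\lambda_j$ for the indices in (L).

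As $X^\top e^{-sA}X=W_0^\top W_0\succeq I/2$ and $2b\le s$, we have $K\preceq X^\top Q'X$ with $Q'=Q+se^{-sA}$. This diagonal matrix has norm at most $2s$.

Write $Pe_j=X\psi$. The $j$th coordinate of this vector is $a_j$, and the others have squared norm at most $1-a_j$. By Cauchy–Schwarz and (B.1),
$$a_j^2=(e_j^\top X\psi)^2\le M_{jj}\,\psi^\top K\psi\le M_{jj}\Big(\frac1{\lambda_j}+se^{-\lambda_js}+2s(1-a_j)\Big)=\frac{M_{jj}}{\lambda_j}(1+o(1)).$$
Since $a_j=1-o(1)$, the proof is complete. ∎

## Appendix C. Proof of Theorem 2

Set $N=\lfloor1/(\rho^2dL^{11})\rfloor$. The assumption on $\eta$ gives $dL^6\le N\le d^{O(1)}$ and $s_N\gtrsim k^\alpha L^9$. So the range $n\le N$ contains that of item 2. Gaussian integration gives
$$\mathbb E_n[c\,xx^\top]=\gamma A-(2\rho/\sqrt k)P_n.\tag{C.1}$$

### C.1 Proof of Proposition 1

Write $P=P_n$. By (4.1), $V_{n+1}$ is the set of $w$ with $(I-P)w=c\,(I-P)xx^\top Pw$. Let $h=c/(1+cq)$, and let $Y^+$ be the proposed frame. Then
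$$E^\top Y^+=I,\qquad (I-P)Y^+=h\,(I-P)xx^\top Y,\qquad x^\top PY^+=(1-hq)\,x^\top Y.$$
Since $c(1-hq)=h$, the columns of $Y^+$ lie in $V_{n+1}$.

The formula for the mean follows from (C.1), $(I-YE^\top)PY=0$ and $E^\top AY=\Lambda$. ∎

### C.2 The noise bound

**Lemma 4.** *Let $B_l,B_l'$ be determined before step $l$, have $d$ columns and at most $d$ rows, and satisfy*
$$\|B_l\|\|B_l'\|_F+\|B_l\|_F\|B_l'\|\le\sigma$$
*for a deterministic $\sigma$. Let $h_l$ be a scalar, which may also depend on sample $l$, with $|h_l|\le\rho L^2$. Put $X_l=h_l(B_lx_l)(B_l'x_l)^\top$. Then for each $n\le N$, w.o.p.,*
$$\Big\|\sum_{l<n}(X_l-\mathbb E_lX_l)\Big\|\lesssim\frac{\sigma}{\sqrt d\,L^{5/2}}.$$

*Proof.* For unit $\psi$ we have $\mathbb E\,|B'x|^2(\psi^\top Bx)^2\le3\|B'\|_F^2\|B\|^2$, and symmetrically. Also $\|B\|_F\|B'\|_F\le\sqrt d\,\sigma$. So (A.2) applies with $\mathsf v=3\rho^2L^4\sigma^2$ and $R=\rho L^4\sqrt d\,\sigma$. As $N\ge dL^6$, it gives the bound $O(\rho L^3\sigma\sqrt N)$, which is the claim. ∎

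### C.3 Directions are not learned early

Fix $j\le\bar r$. Let the columns of $U$ be the coordinate vectors $e_i$ with $\lambda_i=\lambda_j$. There are $O(k)$ of them. Put $G_n=U^\top P_nU$, so that $a_j\le\|G_n\|$.

Let $B=U^\top(I-P_l)$ and $B'=U^\top P_l$. Since $\widetilde W^\top\widetilde W\succeq I$, we have $P_{l+1}\preceq\widetilde W\widetilde W^\top$. Hence
$$G_{l+1}\preceq G_l+c\,(Bx)(B'x)^\top+c\,(B'x)(Bx)^\top+c^2|P_lx|^2(Bx)(Bx)^\top.$$
By (C.1), the two middle terms have total mean $2\gamma(\lambda_jG_l-U^\top P_lAP_lU)\preceq2\gamma\lambda_jG_l$.

Truncate the coefficient $c$ at $\rho L^2$ and the coefficient $c^2|P_lx|^2$ at $\rho^2kL^6$. W.o.p. this changes no step, and it changes the means negligibly. Let $\xi_l$ be the centered sum of the three truncated terms. Iterating, w.o.p. for all $n\le N$,
$$e^{-\lambda_js_n}G_n\preceq G_0+\sum_{l<n}e^{-\lambda_js_{l+1}}\xi_l+O(N\rho^2kL^6)\,I.$$
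The first term is $O(Lk/d)$ and the last is $O(k/d)$.

Stop the sum when $e^{-\lambda_js_l}\|G_l\|$ first exceeds $L^2k/d$. Before then, $e^{-\lambda_js_{l+1}}\|B'\|\le L\sqrt{k/d}$, because $\|B'\|^2=\|G_l\|$. So Lemma 4 applies to the two cross terms with $\sigma\lesssim Lk/\sqrt d$. It applies to the third term with $\sigma\lesssim\rho k^{3/2}L^4\le k/\sqrt d$.

The stopped sum is thus $O(k/d)$ for all $n\le N$ w.o.p., and the stopping level is never exceeded. Hence $a_j\le L^2e^{\lambda_js_n-L}$, which proves (U).

### C.4 Directions are learned on time

Fix $j\le r_{\rm eff}$, with $m,\mu,\nu$ as in Appendix A. Define the weights
$$\omega_s=\min\{1,e^{(\nu s-L)/2}\}\ge\sqrt{k/d},\qquad D_s=\Pi+\omega_s(I-\Pi).$$

**Proposition 2.** *W.o.p., every $V_n$ with $n\le N$ has a frame $Y_n$ such that $\|D_{s_n}(Y_n-\bar Y_{s_n})\|\lesssim L^{-1/2}$.*

*Proof.* **Step 1: contraction.** If $E^\top X=0$ and $u\le s$, then
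$$D_s\,\mathcal S_{s-u}(X)=\Delta\,(D_uX)\,\Delta',\tag{C.2}$$
where
$$\Delta=(I-EE^\top)D_sD_u^{-1}e^{(s-u)(A-\mu I)/2},\qquad\Delta'=e^{-(s-u)(\Lambda-\mu I)/2}.$$
These matrices are deterministic, and both have norm at most $1$. Indeed, $\lambda_m\ge\mu\ge\lambda_{m+1}$. On the rows $i>\bar r$, the factor $\omega_s/\omega_u\le e^{\nu(s-u)/2}$ is cancelled because $\lambda_i-\mu\le-\nu$.

Since $\mathcal S_s(E)=E$, taking $u=0$ and $X=Y_0-E$ gives $\|D_s\bar Y_s\|\lesssim L$ by Lemma 1.

**Step 2: construction.** Call step $l$ *good* if $|c|\le\rho L^2/2$ and $|cq|\le1/2$, where $q=x^\top(Y_lE^\top-P_l)x$. Put $h_l=c/(1+cq)$ on a good step and $h_l=0$ otherwise. Define
$$Y_{l+1}=Y_l+X_l,\qquad X_l=h_l(I-Y_lE^\top)x_lx_l^\top Y_l.$$
Let $\tau$ be the first $n$ such that step $n-1$ is not good or $\|D_{s_n}(Y_n-\bar Y_{s_n})\|>1$.

Fix $l<\tau$, and abbreviate $Y=Y_l$, $D=D_{s_{l+1}}$, $\omega=\omega_{s_{l+1}}$. By Proposition 1, $Y$ is a frame of $V_l$. Since $D\preceq2D_{s_l}$, we have $\|DY\|\lesssim L$.

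Put $B=D(I-YE^\top)$. Using $m\le k\le\omega^2d$ and $\|D\|_F^2\le\bar r+\omega^2d$, we get
$$\|B\|\lesssim L,\qquad\|B\|_F\lesssim L\omega\sqrt d,\qquad\|Y\|\lesssim L/\omega,\qquad\|Y\|_F\lesssim L\sqrt k/\omega\le L\sqrt d.\tag{C.3}$$

**Step 3: bias.** We have $|q|\le|Y^\top x||E^\top x|+|P_lx|^2$, so $q$ has sub-exponential norm $O(Lk/\omega)$. Since $\rho k/\omega\le\eta\sqrt d\le d^{-1/2}$, the step is good w.o.p.

On a good step $|h_l-c|\le2c^2|q|$, and the other case contributes negligibly. Hence $(\mathbb E_l|h_l-c|^2)^{1/2}\lesssim\rho^2Lk/\omega$. Testing against unit vectors and using Cauchy–Schwarz, the same bound holds for $\|\mathbb E_l[(h_l-c)xx^\top]\|$.

Let $\beta_l=Y+\mathbb E_lX_l-\mathcal S_{2\gamma}(Y)$. By Proposition 1,
$$\beta_l=(I-YE^\top)\,\mathbb E_l[(h_l-c)xx^\top]\,Y+\big[Y+\gamma(AY-Y\Lambda)-e^{\gamma A}Ye^{-\gamma\Lambda}\big].$$
As $D$ commutes with $A$ and $\gamma\le2\rho$,
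$$\|D\beta_l\|\lesssim L\cdot\frac{\rho^2Lk}{\omega}\cdot\frac L\omega+\gamma^2L\lesssim\rho^2dL^3.$$

**Step 4: summation.** For $n\le\tau$, linearity of $\mathcal S$ gives
$$Y_n-\bar Y_{s_n}=\sum_{l<n}\mathbf 1\{l<\tau\}\,\mathcal S_{s_n-s_{l+1}}\big(X_l-\mathbb E_lX_l+\beta_l\big).$$
Both $X_l$ and $\beta_l$ are annihilated by $E^\top$. Multiply by $D_{s_n}$ and apply (C.2) to each term.

The biases contribute $O(N\rho^2dL^3)=O(L^{-8})$. For each fixed $n$, Lemma 4 applies to the centered terms, with $\sigma\lesssim L^2\sqrt d$ by (C.3). They contribute $O(L^{-1/2})$.

By a union bound, w.o.p. these estimates hold for all $n\le N\wedge\tau$, and all steps before $N\wedge\tau$ are good. Then $\tau>N$, and the claim follows. ∎

### C.5 Completing the proof

If $t\lambda_j\ge1+\delta$, then $\nu s\ge L$ and so $D_s=I$. Proposition 2 and Lemma 2 now give (L). After a union bound over $j$, both (U) and (L) hold for all $n\le N$.

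Lemma 3 and Lemma 5 below then give the risk curve for all $n\le N$. This proves item 2.

If $t\ge2r_{\rm eff}^\alpha$, then $\mathcal E(t)=0$ and $\mathcal R_\infty(t)=\mathcal R_{\rm opt}+o(1)$ by (A.1). This proves item 1 for $T\le N$. Appendix E treats $T>N$. ∎

## Appendix D. Details of the Fine-tuning Step

**Lemma 5.** *For any orthonormal $W$, w.o.p. $\mathcal R(W^{\rm final})=1-\|PAP\|_F^2/F^2+O(1/L)$.*

*Proof.* Put $S=\Omega\Omega^\top/\sqrt k$ and $S_0=W^\top AW/F\succeq0$. Expanding the square gives
$$\mathcal R(W\Omega)=\|S-S_0\|_F^2+1-\|PAP\|_F^2/F^2.$$

The student's output is $\langle S,\phi\rangle$, where $\phi=W^\top xx^\top W-I$. As a vector in the space of symmetric matrices, $\phi$ has covariance $2\,\mathrm{Id}$. Also $\mathbb E[y\phi]=2S_0$. So $\zeta=y-\langle S_0,\phi\rangle$ satisfies $\mathbb E[\zeta\phi]=0$, and it has bounded sub-exponential norm.

Apply (A.2) to $\phi\otimes\phi$ and to $\zeta\phi$. In both cases we may take $\mathsf v\lesssim k^2$ and $R\lesssim k^2L^{5/2}$. So w.o.p. both empirical means, denoted $\hat{\mathbb E}$, are within $O(L^{-1/2})$ of their expectations.

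Since $S_0$ is feasible and $S$ minimizes the empirical loss,
$$\|S-S_0\|_F^2\le\hat{\mathbb E}\langle S-S_0,\phi\rangle^2\le2\langle S-S_0,\hat{\mathbb E}[\zeta\phi]\rangle\lesssim L^{-1/2}\|S-S_0\|_F.\qquad∎$$

## Appendix E. Arbitrarily Long Runs

This appendix is needed only because item 1 of Theorem 2 puts no upper limit on $T$. The argument in [BEVW25] stops at a polynomial horizon. To reach every $T>N$, we replace the union bound over time by a drift inequality.

**The potential.** Now take $m=k\wedge r$ if $\alpha>0$ and $m=r$ if $\alpha=0$. Let $g_1,\dots,g_{k\wedge r}$ be the squared singular values of $E^\top W$. With $\varepsilon=k/(dL^{18})$, set
$$\Psi=\prod_i\frac{1+\varepsilon}{g_i+\varepsilon},\qquad \mathcal D_1=\sum_i\frac{g_i(1-g_i)}{g_i+\varepsilon},\qquad\mathcal D_2=\sum_i\frac{\varepsilon(1-g_i)}{g_i+\varepsilon}.$$
Then $\mathcal D:=\mathcal D_1+\mathcal D_2=\sum_{j\le k\wedge r}(1-a_j)$. Convexity of $-\log$ gives $\mathcal D/2\le\log\Psi\lesssim L\mathcal D$.

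By (A.1), (A.4) and Lemma 5, it suffices to show that $\mathcal D=o(k)$ w.h.p. at time $T$.

**One step.** Define
$$B=\varepsilon I+EE^\top,\qquad H=W(W^\top BW)^{-1}W^\top,\qquad\Gamma=HB-P,\qquad J=B-BHB.$$
Note that $\Psi$ is proportional to $1/\det(W^\top BW)$. In (4.1), split $(I-P)x$ into a vector of $V$ and a vector $B$-orthogonal to $V$. The rank-one determinant formula then gives
$$\frac{\Psi_{n+1}}{\Psi_n}=\frac{1+c^2|Px|^2|(I-P)x|^2}{(1+cz)^2+c^2p},\qquad z=x^\top\Gamma x,\qquad p=(x^\top Hx)(x^\top Jx).$$
Here $\operatorname{tr}\Gamma=0$, $\operatorname{tr}H\le k/\varepsilon$, $\operatorname{tr}J\lesssim k$, and
$$\|\Gamma\|_F^2=\sum_i\frac{g_i(1-g_i)}{(g_i+\varepsilon)^2}\le\frac{\mathcal D_1}\varepsilon.$$
So w.o.p. each of $c^2z^2$, $c^2p$ and $c^2|Px|^2|x|^2$ is at most $\rho^2dkL^{O(1)}=o(1)$.

Off this event the ratio is at most $1+1/\varepsilon$. Indeed, $V_n$ and $V_{n+1}$ share a $(k-1)$-dimensional subspace, and the two remaining Schur complements lie in $[\varepsilon,1+\varepsilon]$.

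Using $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$, together with (C.1) and $\Gamma P=0$, we obtain
$$\mathbb E_n\frac{\Psi_{n+1}}{\Psi_n}\le1-2\gamma\operatorname{tr}(A\Gamma)-\tfrac12\mathbb E_n[c^2p]+O\big(\rho^2\mathcal D_1/\varepsilon+\rho^2dk\big).\tag{E.1}$$

**The gradient term.** We have $P/(1+\varepsilon)\preceq H\preceq P/\varepsilon$, and $B^{1/2}HB^{1/2}$ is an orthogonal projection. Hence $\Gamma_{ii}\in[0,1]$ for $i\le m$, and $\Gamma_{ii}\le0$ for $i>m$.

Moreover $\sum_{i\le m}\Gamma_{ii}=\mathcal D_1$, and $\lambda_i-\lambda_{m+1}\gtrsim k^{-1-\alpha}(m+1-i)$ for $i\le m$. Since $\operatorname{tr}\Gamma=0$,
$$\gamma\operatorname{tr}(A\Gamma)\ge\gamma\sum_{i\le m}(\lambda_i-\lambda_{m+1})\Gamma_{ii}\gtrsim\gamma k^{-1-\alpha}(\mathcal D_1+\mathcal D_1^2)\gtrsim\frac{\rho^2dL^{20}}k(\mathcal D_1+\mathcal D_1^2).$$
The part linear in $\mathcal D_1$ absorbs the error $\rho^2\mathcal D_1/\varepsilon$ in (E.1).

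**The noise term.** The matrices $H$ and $J$ are positive semidefinite with orthogonal ranges. In a common eigenbasis, $p$ is therefore a nonnegative combination of products $x_i^2x_l^2$ with $i\ne l$.

Reweight the Gaussian law by the density $x_i^2x_l^2$. The coordinates stay independent and symmetric, and their squares have mean at least $1$ and variance at least $2$. So $x^\top Sx$ has variance at least $2\|S\|_F^2$ for every symmetric $S$. Taking $S=A/F-P/\sqrt k$ gives
$$\mathbb E_n[c^2p]\ge2\rho^2\,\mathcal R(W)\operatorname{tr}H\operatorname{tr}J.$$
The three factors satisfy
$$\mathcal R(W)\ge\frac{\|(I-P)A\|_F^2}{F^2}\ge\frac{\lambda_m^2\mathcal D}{F^2}\gtrsim\frac{\mathcal D}k,\qquad\operatorname{tr}H\ge\frac{\mathcal D_2}\varepsilon,\qquad\operatorname{tr}J\ge\sum_{i\le m}J_{ii}\ge\mathcal D_2.$$

**The drift inequality.** Since $\mathcal D_1^2+\mathcal D_2^2\ge\mathcal D^2/2$ and $\mathcal D\le k$, (E.1) becomes
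$$\mathbb E_n\frac{\Psi_{n+1}}{\Psi_n}\le1+\rho^2dk\,\big(C-c_0L^{18}(\mathcal D/k)^3\big).$$
Put $\kappa=\rho^2dkL^{13}$. If $\mathcal D\ge kL^{-3/2}$, the right side is at most $1-\kappa$. Otherwise it is at most $1+C\kappa L^{-13}$, and $\log\Psi_n\lesssim kL^{-1/2}$. In both cases
$$\mathbb E_n\Psi_{n+1}\le(1-\kappa)\Psi_n+\kappa\Psi_*,\qquad\Psi_*=\exp(C'kL^{-1/2}).$$

For $T>N$ we have $\kappa T\ge kL^2$, while $\log\Psi_0\lesssim kL$. Thus $\mathbb E\Psi_T\le\Psi_*+o(1)$. Markov's inequality for $\Psi_T-1\ge0$ gives, at time $T$,
$$\mathbb P(\mathcal D\ge\delta k)\le\frac{\Psi_*-1+o(1)}{e^{\delta k/2}-1}.$$
This is negligible for heavy tails and $o(1)$ for light tails, uniformly in $T$. ∎
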